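\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\An}{\mathcal A_n}
\newcommand{\Cn}{\mathcal C_n}
\newcommand{\Pn}{\mathcal P_n}
\newcommand{\T}{^\top}

\begin{document}
\title{Linear Lyapunov Functions for Compartmental Systems by Partial Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short, elementary proof of the theorem of Wiersdalen et al.\ that characterizes the bounded sets of compartmental matrices with a common linear Lyapunov function and a common decay rate.
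The flow bounds in that theorem are read as one entrywise inequality between partial column sums.
Its eigenvalue problem is solved by a geometric sum, which replaces Perron--Frobenius theory and expresses the Lyapunov function and the rate through the positive root of one polynomial.
The converse theorem of the same authors, for a constant matrix under perturbations that respect its zero flows and have bounded off-diagonal entries, also receives a self-contained proof.
\end{abstract}

\section{Introduction}
A compartmental system records how mass is exchanged among finitely many reservoirs and lost to their surroundings \cite{jacquez93}.
The total mass never increases, but it need not decrease at every instant.
To certify exponential decay one therefore looks for a weighted total mass that does, that is, for a linear Lyapunov function.
The aim of this note is to simplify the proof of the existence criterion for such functions due to Wiersdalen, Pereira, Lang, Szederk\'enyi, Auriol, and Kulcs\'ar \cite[Theorem 1]{source}.

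Common linear Lyapunov functions for finitely many positive linear systems were characterized in \cite{knorn09} and \cite{fornasini10}.
For finitely many compartmental matrices, a test on column sums of successively smaller matrices is given in \cite{valcher19}.
The criterion of \cite{source} covers arbitrary bounded sets of compartmental matrices, and so applies to nonlinear nonautonomous systems.
It takes the weights and the decay rate from an eigenvalue problem for one comparison matrix.

The proof in \cite{source}, which is the only one we know of, first shows that the comparison matrix is irreducible and Hurwitz.
It then applies the Perron--Frobenius theorem, orders the entries of the eigenvector by induction, and estimates weighted sums separately for the first, the last, and the remaining columns.
Two observations replace these steps.
The eigenvalue equation is a first-order recursion, and solving it gives existence, uniqueness, positivity, and ordering together.
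Moreover, the hypotheses compare \emph{unweighted} partial column sums, so the Lyapunov inequality follows by multiplication with a positive vector.
The only outside fact needed is the intermediate value theorem.

Several ideas are borrowed.
The comparison matrix is that of \cite{source}, and the necessity argument is a condensed form of the sorting argument in \cite[Proposition 2]{source}.
Passing to partial sums is standard in the stochastic comparison of Markov chains \cite{keilson77} and in estimates of their convergence rates \cite{zeifman14}.
The polynomial that appears below is familiar from the theory of success runs \cite[Sec.~XIII.7]{feller68}.
Our contribution is the use of these devices to shorten the proof; no result from these references is assumed.

Section~\ref{sec:systems} fixes the class of systems.
Section~\ref{sec:matrix} states the solution of the eigenvalue problem and the main theorem, and Section~\ref{sec:converse} states the converse theorem \cite[Theorem 2]{source}.
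An example and concluding comments follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}.
The proofs are collected in the Appendix.

\textit{Notation:}
Throughout, $n>1$ is an integer.
Inequalities between vectors or matrices are entrywise.
The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$, and $e_{n+1}\coloneqq0$.
For $y\in\mathbb R^n$, the vector of absolute values is $|y|$ and the $1$-norm is $|y|_1$.
We write $\Pn$ for the $n\times n$ permutation matrices.

\section{Compartmental Systems}\label{sec:systems}
Call $F\in\mathbb R^{n\times n}$ \emph{compartmental}, and write $F\in\Cn$, if
\[
 F_{ij}\geq0\ \text{ for } i\neq j,\qquad
 F_{0j}\coloneqq-\sum_{i=1}^nF_{ij}\geq0\ \text{ for all } j.
\]
Here $F_{ij}$ is the rate of transfer from compartment $j$ to compartment $i$, and the index $0$ stands for the environment.
A relabeling $F\mapsto P\T FP$ with $P\in\Pn$ preserves $\Cn$.
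We study
\begin{equation}\label{eq:C}\tag{C}
 \dot x(t)=f(t,x(t))x(t)
\end{equation}
in the setting of \cite{source}, which is in force whenever \eqref{eq:C} is mentioned.

\begin{assumption}\label{A1}
The set $\X\subset[0,+\infty)^n$ contains $[0,\epsilon)^n$ for some $\epsilon>0$.
On $D\coloneqq[0,+\infty)\times\X$, the function $f$ is continuous with values in $\Cn$.
Each $\xi\in\X$ is the initial value $x(0)$ of a unique solution, which exists and stays in $\X$ for all $t\geq0$.
\end{assumption}

\begin{definition}
With respect to $\X$, the null solution is \emph{attractive} if every solution starting in $\X$ tends to $0$.
It is \emph{exponentially stable} (ES) if there are $\lambda,\gamma>0$ for which all these solutions obey
\begin{equation}\label{eq:ES}
 |x(t)|_1\leq\gamma e^{-\lambda t}|x(0)|_1,\quad t\geq0.
\end{equation}
\end{definition}

The following standard fact links stability to a matrix inequality.

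\begin{proposition}\label{prop:lyap}
Let $\lambda>0$ and $v\in(0,+\infty)^n$ satisfy
\begin{equation}\label{eq:lyap}
 v\T f(t,q)\leq-\lambda v\T,\quad(t,q)\in D.
\end{equation}
Then \eqref{eq:ES} holds with $\gamma=\max_iv_i/\min_iv_i$.
\end{proposition}

\section{Main Results}
\subsection{Sets of Compartmental Matrices}\label{sec:matrix}
Proposition~\ref{prop:lyap} leads to the following problem for a set $\F\subset\Cn$:
\begin{equation}\label{eq:P}\tag{P}
 \begin{cases}
 \text{find }\lambda>0,\ v\in(0,+\infty)^n\text{ with}\\
 v\T F\leq-\lambda v\T\text{ for every }F\in\F.
 \end{cases}
\end{equation}
The downstream and upstream rates of \cite{source} can both be written as partial column sums:
\[
 d_j(F)\coloneqq-\sum_{i=1}^{j}F_{ij},\qquad
 u_j(F)\coloneqq\sum_{i=1}^{j-1}F_{ij},
\]
for $j=1,\dots,n$.
In particular, $u_1(F)=0$, and $d_j(F)=F_{0j}+\sum_{i>j}F_{ij}\geq0$ for $F\in\Cn$.

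For $a,b>0$, the comparison matrix $g=g_n(a,b)\in\Cn$ of \cite{source} has the columns
\begin{equation}\label{eq:g}
 ge_j=be_1-(a+b)e_j+ae_{j+1},\quad j=1,\dots,n.
\end{equation}
Thus mass advances by one compartment at rate $a$, leaving the system after the last one, and is sent back to the first at rate~$b$.
The associated eigenvalue problem is
\begin{equation}\label{eq:EVP}\tag{EVP}
 \begin{cases}
 \text{find }\lambda>0,\ v\in(0,+\infty)^n\text{ with}\\
 v\T g=-\lambda v\T\text{ and }v_1=1.
 \end{cases}
\end{equation}
It can be solved by hand.

\begin{proposition}\label{prop:evp}
Let $a,b>0$, and let $\theta$ be the unique positive root of
\begin{equation}\label{eq:theta}
 \theta+\theta^2+\dots+\theta^n=a/b.
\end{equation}
Then \eqref{eq:EVP} has exactly one solution, namely
\begin{equation}\label{eq:formula}
 \lambda=b\theta^n,\qquad
 v_j=\frac ba\big(\theta+\theta^2+\dots+\theta^{n+1-j}\big).
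\end{equation}
\end{proposition}

With this pair $(\lambda,v)$, put
\[
 \An(a,b)\coloneqq\{A\in\Cn: v\T A\leq-\lambda v\T\}.
\]
We can now state the main theorem.

\begin{theorem}[{\cite[Theorem 1]{source}}]\label{thm:main}
i) Let $a,b>0$.
The set $\An(a,b)$ contains every $F\in\Cn$ with
\begin{equation}\label{eq:bounds}
 d_j(F)\geq a,\quad u_j(F)\leq b,\quad j=1,\dots,n.
\end{equation}

ii) For a bounded set $\F\subset\Cn$, problem \eqref{eq:P} is solvable exactly when
\begin{equation}\label{eq:include}
 P\T\F P\subset\An(a,b)
\end{equation}
for some $a,b>0$ and $P\in\Pn$.
Whether or not $\F$ is bounded, \eqref{eq:include} implies that $(\lambda,Pv)$ solves \eqref{eq:P}, with $(\lambda,v)$ as in \eqref{eq:formula}.
\end{theorem}

The whole proof consists of Lemma~\ref{lem:sums} in the Appendix and the proofs of Proposition~\ref{prop:evp} and Theorem~\ref{thm:main}.

\begin{remark}\label{rem:explicit}
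Suppose that, for one $P\in\Pn$, all matrices $P\T f(t,q)P$ with $(t,q)\in D$ satisfy \eqref{eq:bounds}.
Then \eqref{eq:ES} holds with $\lambda=b\theta^n$ and $\gamma=v_1/v_n=a/(b\theta)$.
The full series $\sum_{k\geq1}(a/(a+b))^k$ equals $a/b$, so \eqref{eq:theta} forces $\theta>a/(a+b)$.
Hence \eqref{eq:ES} also holds with the explicit constants
\begin{equation}\label{eq:explicit}
 \lambda_0=b\Big(\frac a{a+b}\Big)^n,\qquad\gamma_0=1+\frac ab.
\end{equation}
No rate above $b\theta^n$ is valid for all such systems.
Indeed, $f\equiv g$ satisfies \eqref{eq:bounds} and gives $v\T x(t)=e^{-b\theta^nt}v\T x(0)$.
\end{remark}

\subsection{Traps and the Converse Theorem}\label{sec:converse}
The second theorem of \cite{source} concerns perturbations of a constant matrix.

\begin{assumption}\label{A2}
There are $F\in\Cn$, $p:D\to\Cn$, and $c>0$ such that $f=F+p$ and $f_{ij}\leq c$ on $D$ for all distinct $i,j\in\{1,\dots,n\}$.
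\end{assumption}

The perturbation is also required to open no new channel, not even to the environment.
That is, for $0\leq i\leq n$, $1\leq j\leq n$, and $i\neq j$,
\begin{equation}\label{eq:pattern}
 F_{ij}=0\quad\Longrightarrow\quad p_{ij}=0\text{ on }D.
\end{equation}

\begin{theorem}[{\cite[Theorem 2]{source}}]\label{thm:converse}
Under Assumptions~\ref{A1} and~\ref{A2} and condition \eqref{eq:pattern}, each of the following implies the others:
\begin{enumerate}
\item the null solution is attractive with respect to $\X$;
\item $F$ is invertible;
\item \eqref{eq:lyap} holds for some $\lambda>0$ and $v\in(0,+\infty)^n$;
\item the null solution is ES with respect to $\X$.
\end{enumerate}
\end{theorem}

Our proof shows that all four statements fail if $F$ has a trap, and that all four hold otherwise.

\begin{definition}
A nonempty set $K\subset\{1,\dots,n\}$ is a \emph{trap} of $F\in\Cn$ if $F_{ij}=0$ for all $j\in K$ and $i\in\{0,\dots,n\}\setminus K$.
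\end{definition}

The equivalence between traps and singularity is due to Fife \cite{fife72}.
It is quoted in \cite{source}, whereas here it comes out of the argument.

\section{Numerical Example}\label{sec:example}
We revisit the system of \cite[Sec.~IV]{source}, in which
\[
 f(t,q)=\begin{bmatrix}
 -\alpha&\beta&0\\
 0&-\alpha-\beta&\beta\\
 \alpha&\alpha&-\alpha-\beta
 \end{bmatrix}
\]
with $\alpha=1/(1+|q|_1)$ and $\beta=|q|_1$.
Fix $s>0$ and let $\X$ be the forward invariant set $\{q\geq0:|q|_1\leq s\}$.
Since $d_1=d_2=d_3=\alpha$ and $u_2=u_3=\beta$, the bounds \eqref{eq:bounds} hold with $a=1/(1+s)$ and $b=s$.
Without any eigenvalue computation, \eqref{eq:explicit} yields
\[
 |x(t)|_1\leq\Big(1+\frac1{s+s^2}\Big)
 \exp\Big(\frac{-st}{(1+s+s^2)^3}\Big)|x(0)|_1.
\]
For $s=1$ this rate is $1/27\approx0.0370$.
The root of $\theta+\theta^2+\theta^3=1/2$ is $\theta\approx0.3425$, so \eqref{eq:formula} gives
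\[
 \lambda\approx0.0402,\qquad v\approx(1,\,0.920,\,0.685),
\]
in agreement with the pair computed numerically in \cite{source}.

\section{Conclusion}\label{sec:conclusion}
The criterion of \cite{source} for bounded sets of compartmental matrices follows from a geometric sum, a comparison of partial column sums, and a sorting step.
The Lyapunov function it produces is a combination of the cumulative masses $x_1+\dots+x_k$, in the sorted order, with geometric weights.
The hypotheses and the decay rate are those of the original theorem, and no spectral theory is needed.

\appendix
\subsection{Notation}
\begin{center}
\begin{tabular}{ll}
Symbol & Meaning\\ \hline
$\Cn$, $\Pn$ & Compartmental and permutation matrices\\
$F_{0j}$ & Rate of loss from compartment $j$\\
$d_j$, $u_j$ & Downstream and upstream rates\\
$g$ & Comparison matrix \eqref{eq:g}\\
$\theta$ & Positive root of \eqref{eq:theta}\\
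$L$ & Lower triangular matrix of ones
\end{tabular}
\end{center}

\subsection{Supporting lemmas}
Define $L\in\mathbb R^{n\times n}$ by $L_{ki}=1$ for $i\leq k$ and $L_{ki}=0$ otherwise, so that $(LF)_{kj}=\sum_{i=1}^kF_{ij}$.

\begin{lemma}\label{lem:sums}
If $a,b>0$ and $F\in\Cn$ satisfies \eqref{eq:bounds}, then $LF\leq Lg$.
\end{lemma}
\begin{proof}
The off-diagonal entries of $F$ are nonnegative, so
\[
 (LF)_{kj}\leq
 \begin{cases}
 u_j(F)\leq b,&k<j,\\
 -d_j(F)\leq-a,&k=j,\\
 -F_{0j}\leq0,&k>j.
 \end{cases}
\]
By \eqref{eq:g}, the values $b$, $-a$, and $0$ are exactly $(Lg)_{kj}$.
\end{proof}

The second lemma serves only Theorem~\ref{thm:converse}.
It removes compartments one at a time, in the spirit of the column sum test of \cite{valcher19}.

\begin{lemma}\label{lem:peel}
If $F\in\Cn$ has no trap, then some $P\in\Pn$ satisfies $d_m(P\T FP)>0$ for $m=1,\dots,n$.
\end{lemma}
\begin{proof}
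For $j\in K\subset\{1,\dots,n\}$ we have
\[
 -\sum_{i\in K}F_{ij}=\sum_{i\in\{0,\dots,n\}\setminus K}F_{ij}.
\]
The terms on the right are nonnegative.
As there is no trap, every nonempty $K$ contains a $j$ for which this sum is positive.
Start from $K=\{1,\dots,n\}$, give such a $j$ the new label $m=\#K$, delete it from $K$, and repeat until $K$ is empty.
The set from which $m$ was chosen carries the new labels $1,\dots,m$.
The positive sum is therefore $d_m$ of the relabeled matrix.
\end{proof}

\subsection{Proof of the Main Results}
\subsubsection{Proof of Proposition~\ref{prop:lyap}}
Since $x(t)\geq0$, inequality \eqref{eq:lyap} makes $e^{\lambda t}v\T x(t)$ nonincreasing.
Thus
\[
 (\min_iv_i)|x(t)|_1\leq v\T x(t)\leq e^{-\lambda t}(\max_iv_i)|x(0)|_1,
\]
which is \eqref{eq:ES}.\qed

\subsubsection{Proof of Proposition~\ref{prop:evp}}
The left side of \eqref{eq:theta} is continuous and increases strictly from $0$ to $+\infty$ on $[0,+\infty)$, so $\theta$ is well defined.
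Put $v_{n+1}\coloneqq0$.
When $v_1=1$, formula \eqref{eq:g} shows that $v\T g=-\lambda v\T$ is equivalent to
\begin{equation}\label{eq:rec}
 (a+b-\lambda)v_j=av_{j+1}+b,\quad j=1,\dots,n.
\end{equation}

Let $(\lambda,v)$ solve \eqref{eq:EVP}.
Since $v$ is positive, \eqref{eq:rec} gives $a+b-\lambda>0$.
With $r\coloneqq a/(a+b-\lambda)$ the recursion reads $v_j=r(v_{j+1}+b/a)$, whence
\[
 v_j=\frac ba\big(r+r^2+\dots+r^{n+1-j}\big).
\]
Now $v_1=1$ forces $r=\theta$, which determines both $v$ and $\lambda$.

Conversely, the vector $v$ in \eqref{eq:formula} is positive, has $v_1=1$, and satisfies \eqref{eq:rec} with $\lambda\coloneqq a+b-a/\theta$.
Taking $j=1$ in \eqref{eq:rec} gives $\lambda=a(v_1-v_2)=b\theta^n>0$.\qed

\subsubsection{Proof of Theorem~\ref{thm:main}}
i) Formula \eqref{eq:formula} says that $v\T=w\T L$, where $w_k\coloneqq(b/a)\theta^{n+1-k}>0$.
By Lemma~\ref{lem:sums},
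\[
 v\T F=w\T LF\leq w\T Lg=v\T g=-\lambda v\T.
\]

ii) Assume \eqref{eq:include} and let $F\in\F$.
Multiplying $v\T P\T FP\leq-\lambda v\T$ on the right by $P\T$ gives $(Pv)\T F\leq-\lambda(Pv)\T$.
So $(\lambda,Pv)$ solves \eqref{eq:P}, and boundedness was not used.

Conversely, let $\F$ be bounded and let $(\mu,z)$ solve \eqref{eq:P}.
Choose $P\in\Pn$ so that $y\coloneqq P\T z$ has $y_1\geq\dots\geq y_n>0$.
Every $A\in P\T\F P$ is compartmental and satisfies $y\T A\leq-\mu y\T$.
Dropping the nonnegative terms with $i>j$, and using $y_i\geq y_j$ and $A_{ij}\geq0$ for $i<j$, we find
\[
 -\mu y_j\geq\sum_{i=1}^ny_iA_{ij}\geq y_j\sum_{i=1}^jA_{ij}=-y_jd_j(A).
\]
Hence $d_j(A)\geq\mu$ for all $j$.
By boundedness, one number $b>0$ dominates all the $u_j(A)$.
Part i) now gives \eqref{eq:include} with $a=\mu$.\qed

\subsubsection{Proof of Theorem~\ref{thm:converse}}
Proposition~\ref{prop:lyap} and the definitions give $3)\Rightarrow4)\Rightarrow1)$.

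Suppose first that $F$ has a trap $K$.
The submatrix $(F_{ij})_{i,j\in K}$ has zero column sums, so its kernel contains a nonzero vector.
Extended by zeros, this vector lies in the kernel of $F$, because $F_{ij}=0$ for $j\in K$ and $i\notin K$.
Thus 2) fails.
By \eqref{eq:pattern}, $K$ is also a trap of every $f(t,q)$.
Hence $\sum_{i\in K}f_{ij}$ is zero for $j\in K$, and it is nonnegative for $j\notin K$.
It follows that $\sum_{i\in K}x_i(t)$ is nondecreasing along solutions in $\X$.
The solution starting at $(\epsilon/2,\dots,\epsilon/2)$ therefore does not tend to $0$.
So 1) fails, and with it 3) and 4).

Suppose now that $F$ has no trap.
Take $P$ from Lemma~\ref{lem:peel} and set
\[
 a\coloneqq\min_jd_j(P\T FP)>0,\qquad b\coloneqq(n-1)c.
\]
Each $d_j$ is linear and is nonnegative on $\Cn$, and off the diagonal we have $F_{ij}\leq f_{ij}\leq c$.
Hence $P\T FP$ and all the matrices $P\T f(t,q)P$ satisfy \eqref{eq:bounds}.
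Theorem~\ref{thm:main} supplies a solution $(\lambda,z)$ of \eqref{eq:P} for the set $\{F\}\cup f(D)$.
This proves 3), and with it 4) and 1).

Statement 2) follows from the usual diagonal dominance argument.
If $Fy=0$, then $-F_{ii}|y_i|\leq\sum_{j\neq i}F_{ij}|y_j|$ for every $i$, that is, $F|y|\geq0$.
Therefore $0\leq z\T F|y|\leq-\lambda z\T|y|$, which forces $y=0$.\qed

\end{document}
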